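# The Number of Likelihood Maxima for Triangular Distributions on a Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood for the mode of a triangular distribution can have several local maxima, and Huang and Shen conjectured that their expected number stays close to two in large samples. We ask what happens when the unit interval is replaced by a $d$-dimensional simplex and the triangle by a pyramid. Fix $d$, and draw $n$ independent observations from a pyramid whose mode is fixed and has $s$ nonzero barycentric coordinates. We prove that the expected number of local maxima converges to $2^{s-1}\kappa^{d+1-s}$ if $d<3s$, where $\kappa\approx1.684567$. It converges to a larger explicit constant if $d=3s$, and is asymptotic to an explicit multiple of $n^{(d-3s)/2}$ if $d>3s$. Thus, the expectation is bounded in $n$ for each mode exactly when $d\le3$. The number itself is always bounded in probability. The results extend to all positive powers of the pyramid.

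## 1 Introduction

Let $d\ge1$ and $m=d+1$. Let $\Delta=\{x\in[0,1]^m:\sum_ix_i=1\}$, with relative interior $\Delta^\circ$. For $\theta\in\Delta$ and $x\in(0,\infty)^m$, put

$$h_\theta(x)=\min_{1\le i\le m}\frac{x_i}{\theta_i},$$

where $x_i/0=\infty$. We call $f_\theta=mh_\theta$ the pyramidal density with mode $\theta$. Densities on $\Delta$ are always taken with respect to the uniform probability distribution. The graph of $f_\theta$ is a pyramid with base $\Delta$ and apex above $\theta$. For $d=1$, the first coordinate has the triangular distribution with mode $\theta_1$.

More generally, for $\beta>0$, consider the density

$$f_{\theta,\beta}(x)=\frac{\Gamma(m+\beta)}{\Gamma(m)\Gamma(1+\beta)}\,h_\theta(x)^\beta. \tag{1}$$

For $d=1$, this is the standard two-sided power distribution with power $1+\beta$ (Kotz and Van Dorp, 2004, Ch. 3). Given an IID (independent and identically distributed) sample $X_1,\dots,X_n$, the likelihood for $\theta$ is an increasing function of

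$$\mathcal L_n(\theta)=\prod_{k=1}^nh_\theta(X_k).$$

For $d=1$, Oliver (1972) showed that the maximum likelihood estimate is an order statistic satisfying $(j-1)/n<X_{(j)}<j/n$. Huang and Shen (2007) called such order statistics matches. By Lemma 1 below, they are precisely the local maximizers of $\mathcal L_n$. In any dimension, we therefore call a local maximizer of $\mathcal L_n$ on $\Delta$ a *match*, and write $M_n$ for the number of matches.

Huang and Shen (2007) conjectured that $\mathbb E(M_n)\approx2$ for large triangular samples, so that only a few candidates need to be compared. For uniform samples, they found $\mathbb E(M_n)\sim\sqrt{\pi n/2}$. Nguyen and McLachlan (2016) expressed $\mathbb E(M_n)$ as a finite sum for general distributions on the interval. They obtained the limit $1.684567$ for a mode at an endpoint. For an interior mode they gave the conservative approximation $2.369134$, with numerical evidence for the limit $2$.

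On the interval, matches are upcrossings of the diagonal by the empirical distribution function. Limit laws for such crossing counts were derived by Nair et al. (1986), using renewal arguments that rely on the ordering of the line. A related count is due to Reeds (1985), who found a Poisson limit for the number of false maxima of the Cauchy location likelihood.

In this article, we ask whether $\mathbb E(M_n)$ remains bounded for pyramidal samples when $d\ge2$. We know of no earlier treatment of this question. We determine the leading asymptotic behavior for every fixed dimension, mode and $\beta>0$.

For $\beta=1$, an interior mode gives the limit $2^d$. A mode at a vertex gives the limit $\kappa^d$ for $d\le2$, where $\kappa\approx1.684567$. The limit is $\kappa^3+1$ for $d=3$, and the expectation diverges for $d\ge4$. The divergence is caused by rare samples that produce many matches near the face opposite to the mode.

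Section 2 gives a formula for the expected number of matches under an arbitrary density. Section 3 contains the limit theorems, and Section 4 tabulates their constants. The proofs are collected in Section 5.

## 2 General Results

Let $X_1,\dots,X_n$ be IID with a density $g$ on $\Delta$. Write $[m]=\{1,\dots,m\}$, and let $e_1,\dots,e_m$ be the unit vectors. For a nonnegative vector $v$, put $v(B)=\sum_{i\in B}v_i$, let $|v|$ be the sum of all its coordinates, and let $v_B$ be its restriction to $B$.

For $\theta\in\Delta^\circ$, let $I_k(\theta)$ be the set of indices attaining the minimum in $h_\theta(X_k)$. Let $G(\theta)$ be the bipartite graph on the $n$ observations and the $m$ coordinates that joins $k$ to each $i\in I_k(\theta)$. Define the Minkowski sum

$$Q(\theta)=\sum_{k=1}^n\operatorname{conv}\{e_i:i\in I_k(\theta)\}.$$

**Lemma 1.** *With probability one, the matches are exactly the points $\theta\in\Delta^\circ$ such that $G(\theta)$ is a tree and $n\theta\in Q(\theta)$.*

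*Remark* 1. For $d=1$, this says that $\theta_1=X_{(j)}$ and $j-1\le n\theta_1\le j$, which is almost surely Oliver's condition. The graphs $G(\theta)$ are the types used in tropical convexity (Develin and Sturmfels, 2004). The condition $n\theta\in Q(\theta)$ also describes competitive prices for dividing $m$ chores among $n$ agents. The associated forests, and worst-case bounds on the number of equilibria, are studied by Bogomolnaia et al. (2016) and Brânzei and Sandomirskiy (2019).

A *hypertree* is a family $H$ of subsets of $[m]$, each of size at least two, whose incidence graph with $[m]$ is a tree. Let $q=|H|$, and let $\nu_i\ge1$ be the number of members containing $i$. Then $\sum_{I\in H}(|I|-1)=d$. Hence $q\le d$, with equality exactly for ordinary trees.

The *type* of a match is the pair $(H,N)$, where $H$ consists of the sets $I_k(\theta)$ of size at least two, and $N_i$ counts the observations with $I_k(\theta)=\{i\}$. Thus $|N|=n-q$.

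For nonempty $I\subseteq[m]$, let $V$ be a standard gamma variable of shape $|I|$, and let the $E_j$ be standard exponential variables, all independent. Define

$$\gamma_I(\theta)=\mathbb E\,g(Y/|Y|),\qquad Y=V\theta+\sum_{j\notin I}E_je_j. \tag{2}$$

Write $\gamma_i=\gamma_{\{i\}}$ and $p_i(\theta)=\theta_i\gamma_i(\theta)$. Let $\mathrm{Mu}(N;p)=|N|!\prod_ip_i^{N_i}/N_i!$ denote a multinomial probability.

Given a type, let $w^I$, for $I\in H$, be independent and uniform on $\operatorname{conv}\{e_i:i\in I\}$. Set

$$W=N+\sum_{I\in H}w^I,\qquad \Theta=W/n,$$

and

$$A_{H,N}=\frac{n!}{(n-q)!\,n^d}\,\prod_{i=1}^m\Theta_i^{\nu_i-1}\,\prod_{I\in H}\gamma_I(\Theta)\;\mathrm{Mu}(N;p(\Theta)). \tag{3}$$

Almost surely, $N_i<W_i\le N_i+d$ for every $i$.

**Theorem 1.** *For any density $g$ and any $\theta\in\Delta^\circ$, the vector $p(\theta)$ is a probability vector. The expected number of matches of type $(H,N)$ in a Borel set $B\subseteq\Delta$ is $\mathbb E(A_{H,N}\mathbb I\{\Theta\in B\})$. In particular,*

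$$\mathbb E(M_n)=\sum_H\sum_{|N|=n-q}\mathbb E(A_{H,N}).$$

*Remark* 2. This is a formula of Kac–Rice type. For $d=1$ there is one hypertree, and the summands are the probabilities $\mathbb P((j-1)/n<X_{(j)}<j/n)$ from which Nguyen and McLachlan (2016) start.

## 3 Pyramidal Distribution

From now on, $g=f_{\mu,\beta}$, where $d$, $\mu\in\Delta$ and $\beta>0$ are fixed. Put

$$S=\{i:\mu_i>0\},\qquad Z=[m]\setminus S,\qquad s=|S|,\qquad z=|Z|,\qquad \lambda=1+\beta.$$

The letters $C$ and $\delta$ denote positive constants that do not depend on $n$ and may change between occurrences.

For $\theta\in\Delta^\circ$, let $\rho_i=\theta_i/\mu_i$, which is infinite for $i\in Z$. Define

$$\rho_I=\min_{i\in I}\rho_i,\qquad \Psi(t)=\sum_{i=1}^m\max\{t\mu_i,\theta_i\}.$$

Note that $\max\{1,t\}\le\Psi(t)\le1+t$. We write $\mathrm B$ for the beta function.

**Lemma 2.** *For every nonempty $I\subseteq[m]$,*

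$$\gamma_I(\theta)=\frac1{\mathrm B(|I|,\beta)}\int_0^{\rho_I}t^{\beta-1}\Psi(t)^{-|I|-\beta}\,dt. \tag{4}$$

This representation gives a bound on (3) that holds up to the boundary of the simplex.

**Lemma 3.** *There is a constant $0<\varepsilon<\min\{1/(4m),\min_{i\in S}\mu_i\}$ such that, for $n>d$ and every type,*

$$A_{H,N}\le C\sqrt n\,\prod_{i=1}^m(1+N_i)^{-1/2}\,e^{-D}, \tag{5}$$

*where $D=D(W)\ge0$ satisfies the following inequalities.*

*(a) $D\ge\delta\min\{W(S),W(Z)\}$.*

*(b) $D\ge(\beta/2)\sum W_i\log(n/W_i)$, where the sum is over the $i\in S$ with $\Theta_i\le2\varepsilon$.*

*(c) $D\ge\delta n^{-1}(W_i/\mu_i-W_j/\mu_j)^2$ whenever $i,j\in S$ and $\Theta_i,\Theta_j\ge\varepsilon$.*

Write $M_n=M_n'+M_n''$, where $M_n'$ counts the matches with $\theta(S)\ge1/2$. Thus $M_n''=0$ if $z=0$. Define

$$\kappa_\beta=1+\sum_{j=1}^\infty\frac{e^{-\lambda j}(\lambda j)^j}{j!}.$$

The series converges because $\lambda e^{1-\lambda}<1$. The value $\kappa=\kappa_1\approx1.684567$ is the constant of Nguyen and McLachlan (2016).

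**Theorem 2.** *For IID samples from $f_{\mu,\beta}$, as $n\to\infty$,*

$$\mathbb E(M_n')\to(1+1/\beta)^{s-1}\kappa_\beta^{\,z}.$$

The remaining matches are governed by a sum familiar from universal coding. The unweighted and unshifted case of the next lemma is classical; see Xie and Barron (2000).

**Lemma 4.** *Let $z\ge1$, let $P$ be a monomial in $z$ variables, and let $U$ have the Dirichlet distribution with all $z$ parameters equal to $1/2$. As $L\to\infty$, uniformly in $v\in[0,d]^z$,*

$$\sum_{N\in\mathbb N_0^z:\,|N|=L}P(N/L)\,\mathrm{Mu}\!\left(N;\frac{N+v}{L+|v|}\right)\sim\mathbb E P(U)\,\frac{\sqrt\pi}{\Gamma(z/2)}\left(\frac L2\right)^{(z-1)/2}.$$

**Theorem 3.** *For IID samples from $f_{\mu,\beta}$ with $z\ge1$, as $n\to\infty$,*

$$\mathbb E(M_n'')\sim\frac{\sqrt\pi}{\Gamma(z/2)}\left(\frac n2\right)^{(z-1)/2}\sum_{\mathcal P}\prod_{B\in\mathcal P}\frac{n^{1-|B|}}{(n\mu(B))^\beta}, \tag{6}$$

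*where $\mathcal P$ ranges over the set partitions of $S$. Moreover, $\mathbb P(M_n''>0)=O(n^{-\beta})$.*

A partition with $a$ blocks contributes a multiple of $n^{-(s-a+\beta a)}$ to the sum in (6). That sum therefore has exact order $n^{-b}$, where

$$b=\min\{s\beta,\;s-1+\beta\}.$$

For $\beta=1$, all partitions contribute at the same order. Since $z-1=d-s$, adding Theorems 2 and 3 answers our question.

**Corollary 1.** *Consider IID samples from the pyramidal density $f_\mu$, with $d$ and $\mu$ fixed. For $z\ge1$, let*

$$K(\mu)=\frac{\sqrt\pi}{2^{(z-1)/2}\Gamma(z/2)}\sum_{\mathcal P}\prod_{B\in\mathcal P}\frac1{\mu(B)}.$$

*Then, as $n\to\infty$,*

$$\mathbb E(M_n)\sim\begin{cases}2^{s-1}\kappa^z,&\text{if }d<3s,\\ 2^{s-1}\kappa^z+K(\mu),&\text{if }d=3s,\\ K(\mu)\,n^{(d-3s)/2},&\text{if }d>3s.\end{cases}$$

The same two theorems, together with Markov's inequality for $M_n'$, give the following for general powers.

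**Corollary 2.** *For IID samples from $f_{\mu,\beta}$, the sequence $M_n$ is bounded in probability. Its expectation is bounded if and only if $d\le s+2b$. In particular, the expectation is bounded for each $\mu\in\Delta$ if and only if $d\le1+2\beta$.*

*Remark* 3. The exponent has an informal explanation when $\mu=e_1$ and $\beta=1$. Deleting the first coordinate and renormalizing gives a uniform sample on the opposite facet. The likelihood restricted to that facet has about $n^{(d-1)/2}$ local maxima. Usually it increases as $\theta$ moves into the simplex. With probability of order $1/n$, however, an observation lies close enough to the facet to create a ridge beside it, and that ridge carries many matches.

*Remark* 4. For $d=1$, the limit of $\mathbb E(M_n)$ is $1+1/\beta$ for an interior mode and $\kappa_\beta$ for a mode at an endpoint. For powers greater than one, this is the two-sided power analogue suggested by Nguyen and McLachlan (2016).

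## 4 Numerical Results

Table 1 evaluates Corollary 1 for three positions of the mode. The entries come from the formulas, and no simulation is involved.

Table 1: Limit or leading term of $\mathbb E(M_n)$ for pyramidal samples.

| $d$ | Vertex | Midpoint of an edge | Interior point |
|---:|---:|---:|---:|
| 1 | 1.685 | 2 | 2 |
| 2 | 2.838 | 3.369 | 4 |
| 3 | 5.780 | 5.676 | 8 |
| 4 | $0.627\,n^{1/2}$ | 9.561 | 16 |
| 5 | $n/3$ | 16.106 | 32 |
| 6 | $0.157\,n^{3/2}$ | 28.798 | 64 |
| 7 | $n^2/15$ | $0.783\,n^{1/2}$ | 128 |

The first row is consistent with the exact values $1.686553$ and $2.056742$ that Nguyen and McLachlan (2016) report for $n=1000$ and modes $0$ and $1/2$.

Below the critical dimension, the limit depends only on the dimension of the face containing the mode in its relative interior. At the critical dimension, it can also depend on the position within that face. For example, if $d=6$ and $\mu=(t,1-t,0,\dots,0)$ with $0<t<1$, then the limit is

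$$2\kappa^5+\frac13\left(1+\frac1{t(1-t)}\right).$$

## 5 Proofs of Theorems

Let $\mathrm{Po}(j;a)=e^{-a}a^j/j!$. For a probability vector $p$, any $a>0$ and $|N|\ge1$,

$$\mathrm{Mu}(N;p)=\frac{\prod_i\mathrm{Po}(N_i;ap_i)}{\mathrm{Po}(|N|;a)}\le C\sqrt{|N|}\prod_i(1+N_i)^{-1/2}. \tag{7}$$

The inequality follows on taking $a=|N|$ and using $\mathrm{Po}(j;\cdot)\le\mathrm{Po}(j;j)$ and Stirling's formula.

We also use Cayley's identity: the sum of $\prod_ix_i^{\deg(i)-1}$ over the trees on $r\ge2$ labeled vertices is $(x_1+\dots+x_r)^{r-2}$.

### 5.1 Proof of Lemma 1

Almost surely, all observations lie in $\Delta^\circ$. If $\theta_i=0$, then replacing $\theta$ by $(1-t)\theta+te_i$ multiplies $\mathcal L_n$ by $(1-t)^{-n}$ for small $t>0$. Hence there are no matches on the boundary.

For $\theta\in\Delta^\circ$ and $v\in\mathbb R^m$, let $\theta^v\in\Delta^\circ$ be proportional to $(\theta_ie^{v_i})_i$. For small $v$,

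$$\log\frac{\mathcal L_n(\theta^v)}{\mathcal L_n(\theta)}=n\log\sum_i\theta_ie^{v_i}-\sum_k\max_{i\in I_k(\theta)}v_i. \tag{8}$$

The first term is $\langle n\theta,v\rangle+O(\|v\|^2)$, and the subtracted sum is the support function of $Q(\theta)$. A match must therefore satisfy $n\theta\in Q(\theta)$.

If $G(\theta)$ is disconnected, take $v$ to be $t$ times the indicator of the coordinates in one component. Then (8) is strictly convex in $t$ near zero, so $\theta$ is not a match. If $G(\theta)$ is connected, then $Q(\theta)$ has dimension $d$. In that case (8) shows that $\theta$ is a strict local maximizer whenever $n\theta$ lies in the relative interior of $Q(\theta)$.

A cycle in any $G(\theta)$ would force a product of ratios $X_{ki}/X_{ki'}$, over distinct observations, to equal one. There are finitely many such products, and each equality has probability zero. It remains to exclude the case where $G(\theta)$ is a tree and $n\theta$ lies on the relative boundary of $Q(\theta)$.

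Multiply each $X_k$ by an independent gamma variable of shape $m$. The resulting vector $\xi_k$ has Lebesgue density $e^{-|\xi_k|}g(\xi_k/|\xi_k|)$. Fix a spanning tree $T$ of the complete bipartite graph, and let $I_k$ be the neighbors of $k$ in $T$. The equations

$$\xi_{ki}=t_k\theta_i\quad(i\in I_k),\qquad \xi_{ki}=t_k\theta_i+\eta_{ki}\quad(i\notin I_k)$$

determine $t\in(0,\infty)^n$, $\theta\in\Delta^\circ$ and $\eta$ uniquely. This $\theta$ is the only point whose graph can be $T$, and $G(\theta)=T$ exactly when all $\eta_{ki}>0$.

The linear map from the variables $\log(t_k\theta_m)$ and $\log(\theta_i/\theta_m)$, $i<m$, to $(\log\xi_{ki})_{i\in I_k}$ is a reduced incidence matrix of a tree. Its determinant is thus $\pm1$. The Jacobian of $(\theta_i)_{i<m}\mapsto(\log(\theta_i/\theta_m))_{i<m}$ is $1/\prod_{i=1}^m\theta_i$. Writing $d\theta=d\theta_1\cdots d\theta_d$, we obtain

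$$d\xi=\prod_kt_k^{|I_k|-1}\prod_i\theta_i^{\deg_T(i)-1}\,dt\,d\theta\,d\eta.$$

Since $|\xi_k|=t_k+\sum_i\eta_{ki}$, integration over $t$ and over $\eta>0$ gives

$$\mathbb P(G(\theta)=T,\ \theta\in d\theta)=\prod_i\theta_i^{\deg_T(i)-1}\prod_k(|I_k|-1)!\,\gamma_{I_k}(\theta)\,d\theta. \tag{9}$$

The polytope $Q$ depends only on $T$, so (9) gives probability zero to $n\theta$ lying on its relative boundary.

### 5.2 Proof of Theorem 1

Fix $\theta$ and $i$. The substitution $\xi_1=t\theta+\eta$, with $\eta_i=0$, has Jacobian $\theta_i$. It shows that $\mathbb P(I_1(\theta)=\{i\})=\theta_i\gamma_i(\theta)$. Ties have probability zero for fixed $\theta$, so $|p(\theta)|=1$.

Let $T$ be a tree of type $(H,N)$. The affine map $(w^I)_{I\in H}\mapsto W$ sends the product of the simplices onto $Q$. Removing leaves of $T$ one at a time recovers every $w_i^I$ from $W$ by integer additions and subtractions. The map is therefore bijective, and has determinant $\pm1$ once one coordinate is dropped from each vector.

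The uniform density of $w^I$ in these coordinates is $(|I|-1)!$. By Lemma 1 and (9), the probability that $B$ contains a match with graph $T$ is

$$n^{-d}\,\mathbb E\left[\mathbb I\{\Theta\in B\}\prod_i\Theta_i^{\nu_i-1}p_i(\Theta)^{N_i}\prod_{I\in H}\gamma_I(\Theta)\right].$$

There are $n!/\prod_iN_i!$ trees of type $(H,N)$, and summing over them gives (3).

### 5.3 Proof of Lemma 2

In (2), $|Y|$ is gamma with shape $m$ and is independent of $Y/|Y|$. Since $h_\mu$ is homogeneous, (1) gives $\gamma_I=\mathbb E[h_\mu(Y)^\beta]/\Gamma(1+\beta)$. Conditionally on $V=v$,

$$\mathbb P(h_\mu(Y)>tv\mid V=v)=\mathbb I\{t<\rho_I\}\exp\Big(-v\sum_j(t\mu_j-\theta_j)_+\Big).$$

Now $1+\sum_j(t\mu_j-\theta_j)_+=\Psi(t)$, so

$$\mathbb E[h_\mu(Y)^\beta]=\frac\beta{\Gamma(|I|)}\int_0^{\rho_I}t^{\beta-1}\int_0^\infty v^{|I|+\beta-1}e^{-v\Psi(t)}\,dv\,dt.$$

Evaluating the inner integral gives (4).

### 5.4 Proof of Lemma 3

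Evaluate all functions at $\Theta$, and put $\sigma_i=\Theta_i/(\Theta_i+\mu_i)$. By (4) and the bounds on $\Psi$,

$$\gamma_I\le C\min_{i\in I}\gamma_i,\qquad \gamma_i\le\min\{\rho_i^\beta,\lambda\},\qquad |\gamma_i-\gamma_j|\ge|\sigma_i^\beta-\sigma_j^\beta|. \tag{10}$$

The last inequality holds because $\beta t^{\beta-1}(1+t)^{-1-\beta}$ is the derivative of $(t/(1+t))^\beta$.

Let $\psi(x)=x-1-\log x\ge0$ and $D=\sum_iW_i\psi(\gamma_i)$. The first inequality in (10) implies $\gamma_I\le C\prod_i\gamma_i^{w^I_i}$. Also, $\sum_iW_i(\gamma_i-1)=0$ because $|p|=1$. Hence

$$\prod_{I\in H}\gamma_I\prod_i\gamma_i^{N_i}\le C\prod_i\gamma_i^{W_i}=Ce^{-D}.$$

The first two factors in (3) are at most one, and $\mathrm{Mu}(N;p)=\mathrm{Mu}(N;\Theta)\prod_i\gamma_i^{N_i}$. Applying (7) to $\mathrm{Mu}(N;\Theta)$ proves (5).

Since $\psi(x)\ge\delta(x-1)^2$ on $(0,\lambda]$, (10) yields

$$D\ge\delta\min\{W_i,W_j\}(\sigma_i^\beta-\sigma_j^\beta)^2.$$

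Part (a) is trivial if $Z$ is empty. Otherwise, choose the largest coordinates of $W$ in $S$ and in $Z$. For these, $\sigma_i\le1/(1+\mu_i)<1=\sigma_j$, which proves (a).

Part (c) follows because $(\rho/(1+\rho))^\beta$ has derivative bounded away from zero on $[\varepsilon,1/\min_{i\in S}\mu_i]$.

Finally, $\psi(\gamma_i)\ge\beta\log(\mu_i/\Theta_i)-1$ for $i\in S$. This is at least $(\beta/2)\log(1/\Theta_i)$ when $\Theta_i\le2\varepsilon$ and $\varepsilon$ is small enough, which proves (b).

### 5.5 Proof of Theorem 2

We sum (3) on the event $\Theta(S)\ge1/2$. There are finitely many hypertrees, so fix $H$. Group the vectors $N$ according to

$$J=\{i\in S:N_i\le\varepsilon n\},$$

and put $S'=S\setminus J$. For large $n$, the set $S'$ is nonempty and $\Theta_i\le2\varepsilon$ for $i\in J$. Averaging the lower bounds in Lemma 3, and using $W=N+O(1)$, gives

$$A_{H,N}\le Cn^{-(|S'|-1)/2}\exp\bigg(-\delta N(Z)-\frac\delta n\sum_{i,j\in S'}\Big(\frac{N_i}{\mu_i}-\frac{N_j}{\mu_j}\Big)^2\bigg)\prod_{i\in J}\Big(\frac{W_i}n\Big)^{\delta W_i}. \tag{11}$$

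Fixing $N_Z$ and $N_J$ fixes $N(S')$. The quadratic form in (11) is positive definite on vectors with zero sum. The Gaussian factor thus sums over $N_{S'}$ to $O(n^{(|S'|-1)/2})$.

Each factor of the last product is at most $(2\varepsilon)^{\delta N_i}$. For fixed $N_i$ it tends to zero almost surely, since $W_i>0$. By dominated convergence, the total expected contribution from $J\ne\emptyset$ tends to zero.

Suppose that $J=\emptyset$, and put $y_i=(N_i-n\mu_i)/\sqrt n$ for $i\in S$. By (11), we may restrict the sum to $N(Z)\le R$ and $\|y\|\le R$, provided that we let $R\to\infty$ after $n\to\infty$. The estimates below are uniform on this range and in the $w^I$.

If $q<d$, or if $\nu_j\ge2$ for some $j\in Z$, then the first two factors in (3) supply an additional factor $O(1/n)$. We are left with ordinary trees in which every $j\in Z$ is a leaf. Each edge of such a tree meets $S$.

We have $\Theta\to\mu$ and $\Psi(t)\to\max\{1,t\}$. Thus (4) gives $\gamma_I\to\lambda$ for each edge $I$. For $j\in Z$, it gives

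$$\gamma_j\to\beta\int_0^1t^{\beta-1}dt+\beta\int_1^\infty t^{-2}dt=\lambda.$$

For $i\in S$, we have $\rho_i=1+O(n^{-1/2})$. The function $\Psi$ equals one on $[0,\rho_S]$, and equals $1+O(n^{-1/2})$ on $[\rho_S,\rho_i]$. Hence $\gamma_i=\rho_i^\beta+O(1/n)$, and

$$np_i=n\mu_i\rho_i^\lambda+O(1)=N_i+\beta y_i\sqrt n+O(1).$$

The identity in (7), with $a=n$, and Stirling's formula now give

$$\mathrm{Mu}(N;p(\Theta))\sim\bigg[\sqrt{2\pi n}\prod_{i\in S}\frac{e^{-\beta^2y_i^2/(2\mu_i)}}{\sqrt{2\pi n\mu_i}}\bigg]\prod_{j\in Z}\mathrm{Po}(N_j;\lambda W_j).$$

For fixed $N_Z$, the sum of the bracket over $N_S$ is a Riemann sum for an integral over the hyperplane $\sum_iy_i=0$. When $\beta=1$, the full integral is the mass of the Gaussian limit of a multinomial distribution, namely one. Rescaling $y$ shows that it equals $\beta^{1-s}$ in general.

For $j\in Z$, the variables $W_j-N_j$ are independent and uniform on $[0,1]$. Let $u_r$ be the probability that a Poisson variable of mean $\lambda r$ is at least $r$. Then

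$$\lambda\int_r^{r+1}\mathrm{Po}(r;\lambda t)\,dt=u_{r+1}-u_r+\mathrm{Po}(r;\lambda r).$$

Since $u_0=1$ and $u_r\to1$, the right-hand sides sum over $r\ge0$ to $\kappa_\beta$. Each $j\in Z$ therefore contributes a factor $\kappa_\beta/\lambda$.

By Cayley's identity, the limiting weights $\prod_i\mu_i^{\nu_i-1}$ of the surviving trees sum to one, where $0^0=1$. As $d=s-1+z$, the limit is

$$\lambda^d\beta^{1-s}(\kappa_\beta/\lambda)^z=(\lambda/\beta)^{s-1}\kappa_\beta^z.$$

### 5.6 Proof of Lemma 4

For $z=1$, both sides equal one. For all $z\ge1$, induction on $z$ gives

$$\sum_{N\in\mathbb N_0^z:\,|N|=L}\ \prod_j(1+N_j)^{-1/2}\le C(1+L)^{z/2-1}. \tag{12}$$

Let $z\ge2$ and $0<\eta<1/2$. By (7), and by (12) with $z-1$ in place of $z$, the terms with $\min_jN_j<\eta L$ contribute at most $C\sqrt\eta\,L^{(z-1)/2}$ for large $L$.

On the other terms, Stirling's formula shows that the multinomial probability is uniformly asymptotic to

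$$(2\pi L)^{-(z-1)/2}\prod_j(N_j/L)^{-1/2}.$$

Pass to the Riemann integral and let $\eta\to0$. The result follows because the Lebesgue integral of $\prod_jx_j^{-1/2}$ over the simplex is $\pi^{z/2}/\Gamma(z/2)$.

### 5.7 Proof of Theorem 3

We sum (3) on the event $\Theta(S)<1/2$, and write $L=N(Z)$.

*Reduction to bounded $N_S$.* By Lemma 3(a), the terms with $N(S)>\varepsilon n$ have an exponentially small total. For the others, and for large $n$, we have $L\ge n/2$ and $(N_i+d)/n\le2\varepsilon$ for all $i\in S$. By Lemma 3(b) and (12),

$$\sum_{N_Z}A_{H,N}\le Cn^{(z-1)/2}\prod_{i\in S}\Big(\frac{N_i+d}n\Big)^{\beta N_i/2}.$$

For any fixed integer $R\ge0$,

$$\sum_{R\le r\le\varepsilon n}\Big(\frac{r+d}n\Big)^{\beta r/2}\le\sum_{r\ge R}\Big(\frac{r+d}n\Big)^{\beta R/2}(2\varepsilon)^{\beta(r-R)/2}=O(n^{-\beta R/2}).$$

Fix $R$ with $\beta R/2>b+(z-1)/2$. The matches counted by $M_n''$ with $\max_{i\in S}N_i\ge R$ then have expected number $o(n^{-b})$.

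*The probability bound.* Fix $i\in S$. At any remaining match, $\theta_i\le(R+d)/n$, and some observation $k$ has $i\in I_k(\theta)$. Since $h_\theta\le1$ on $\Delta$, this implies $X_{ki}\le(R+d)/n$.

The density satisfies $g(x)\le Cx_i^\beta$, so $\mathbb P(X_{ki}\le t)\le Ct^{1+\beta}$. A union bound over $k$, together with $b\ge\beta$, gives $\mathbb P(M_n''>0)=O(n^{-\beta})$.

*The dominant types.* Only finitely many pairs $(H,N_S)$ remain. For each of them, $\Theta_i=O(1/n)$ on $S$, so $\Theta(S)<1/2$ holds automatically for large $n$. By (10), $\gamma_I=O(n^{-\beta})$ when $I$ meets $S$, and $np_i=O(n^{-\beta})$ for $i\in S$.

By (4), all $\gamma_j$ with $j\in Z$ are equal. Consequently,

$$\mathrm{Mu}(N;p)=\bigg[\frac{(n-q)!}{L!}\,p(Z)^L\prod_{i\in S}\frac{p_i^{N_i}}{N_i!}\bigg]\mathrm{Mu}\Big(N_Z;\frac{W_Z}{W(Z)}\Big). \tag{13}$$

The bracket is $O(n^{-\beta N(S)})$. If $N_S=0$, it tends uniformly to one.

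Let $H_S$ consist of the members of $H$ that meet $S$, and put $a=|H_S|\ge1$. By (3), (13) and Lemma 4, the contribution of $(H,N_S)$ is $O(n^{(z-1)/2-\alpha})$, where

$$\alpha=\sum_{I\in H}(|I|-2)+\sum_{i\in S}(\nu_i-1)+\beta a+\beta N(S).$$

If $a>s$, then $\alpha>s\beta\ge b$. If $a\le s$, then $s-a+\beta a\ge b$, and

$$\alpha-(s-a+\beta a)=\Big[\sum_{I\in H_S}(|I|-1)-s\Big]+\sum_{I\in H\setminus H_S}(|I|-2)+\sum_{i\in S}(\nu_i-1)+\beta N(S). \tag{14}$$

The bracket in (14) is nonnegative. To see this, root the incidence tree at a point of $Z$. Each $i\in S$ is then a child of a member of $H_S$, and each member $I$ has $|I|-1$ children.

A contribution is therefore $o(n^{(z-1)/2-b})$ unless all four terms on the right of (14) vanish. In that case $N_S=0$, and the sets $I\cap S$, for $I\in H_S$, form a partition $\mathcal P$ of $S$. By connectedness, each such $I$ contains a point of $Z$. Since the bracket vanishes, it contains exactly one.

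Thus $H$ consists of an ordinary tree on $Z$, together with one set $B\cup\{j_B\}$, $j_B\in Z$, for each $B\in\mathcal P$. Conversely, every such choice gives a distinct hypertree.

*Evaluation.* Fix one of these hypertrees, with $N_S=0$. The first factor in (3) is asymptotic to $\prod_{B\in\mathcal P}n^{1-|B|}$. Since $\Psi(t)\to1+t$, formula (4) gives $\gamma_I\to1$ uniformly for $I\subseteq Z$. For $I=B\cup\{j_B\}$, it gives

$$\gamma_I=\frac{1+O(1/n)}{\beta\,\mathrm B(|I|,\beta)}\,n^{-\beta}\Big(\min_{i\in B}\frac{w_i^I}{\mu_i}\Big)^\beta.$$

Represent $w^I$ as a normalized vector of independent exponential variables. The variable $\min_{i\in B}E_i/\mu_i$ is exponential with rate $\mu(B)$, so

$$\mathbb E\Big(\min_{i\in B}\frac{w_i^I}{\mu_i}\Big)^\beta=\frac{\Gamma(1+\beta)\Gamma(|I|)}{\Gamma(|I|+\beta)}\,\mu(B)^{-\beta}=\beta\,\mathrm B(|I|,\beta)\,\mu(B)^{-\beta}.$$

Put $P_H(x)=\prod_{j\in Z}x_j^{\nu_j-1}$. The second factor in (3) equals $P_H(N_Z/L)+O(1/n)$. We apply (13) and Lemma 4 with the $w^I$ fixed, and then take expectations over these independent vectors. The contribution of $H$ is asymptotic to

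$$\mathbb E P_H(U)\,\frac{\sqrt\pi}{\Gamma(z/2)}\Big(\frac n2\Big)^{(z-1)/2}\prod_{B\in\mathcal P}\frac{n^{1-|B|}}{(n\mu(B))^\beta}.$$

For fixed $\mathcal P$, sum over the points $j_B$ and the trees on $Z$. If $z\ge2$, Cayley's identity gives $\sum_HP_H(U)=|U|^{|\mathcal P|+z-2}=1$. If $z=1$, there is a single term, equal to one. Summing over $\mathcal P$ proves (6).
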